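# MAXIMUM LIKELIHOOD AND BEST APPROXIMATIONS FOR DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Egger showed that, for independent errors with a common smooth, positive, symmetric, unimodal density, maximum likelihood agrees with best approximation in a norm only for the exponential power laws and the $\ell^p$ norms. We allow an arbitrary infinite sequence of errors. Suppose that every finite set of two or more errors has a joint density under which each Best Approximation from a subspace, in one fixed norm on the finitely supported sequences, is a Maximum Likelihood Estimate. It is shown that, up to rescaling of the coordinates, the norm is either an $\ell^p$ norm or the oscillation norm $\sup_{i,j}|x_i-x_j|$, and all the error distributions are determined. For exchangeable errors the norm may even be allowed to vary with the sample size. The only additional solutions are then scale mixtures of equicorrelated normal errors.

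Errors of measurement are often dependent, since readings may share a calibration or a zero point. Suppose that we observe $z=\overline x+\varepsilon$, where $\overline x$ lies in a subspace $K\subset\mathbf R^n$, $n\ge2$, and $\varepsilon$ has a joint density $f:\mathbf R^n\to[0,\infty]$. A point $x^*\in K$ is a Maximum Likelihood Estimate (MLE) if it maximizes $f(z-x)$ over $K$. It is a Best Approximation (BA) in the norm $N$ if it minimizes $N(z-x)$ over $K$. We say that $\varepsilon$ is *paired* with $N$ if it has a density for which every BA is an MLE, for all $z$ and $K$. The converse inclusion is not required, so that uniform errors are admitted.

Let $\Phi_0$ be the space of finitely supported sequences, with unit vectors $e_i$. For a finite set $A$ of indices, $\mathbf R^A$ denotes the span of $\{e_i:i\in A\}$, and $\varepsilon_A=(\varepsilon_i)_{i\in A}$. Egger [**5**, Theorem 3] considered independent errors with a common positive, even, continuously differentiable density, strictly decreasing on $(0,\infty)$. He proved that the MLEs are the BAs for a norm on $\Phi_0$ only if that density is $\beta e^{-|t|^p/\alpha}$. We ask which norms can be justified by maximum likelihood when the errors need not be independent.

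One further norm appears, namely
$$\|x\|_{\rm osc}=\sup_{i,j}|x_i-x_j|,\qquad x\in\Phi_0.$$
On $\mathbf R^n$ it equals $\max(0,x_1,\dots,x_n)-\min(0,x_1,\dots,x_n)$. Consider the following three *models* for a sequence $Y=(Y_1,Y_2,\dots)$, each with its associated norm on $\mathbf R^n$.

$(E_p)$, $1\le p\le\infty$. The $Y_i$ are independent, with density proportional to $e^{-|t|^p}$, or uniform on $(-1,1)$ if $p=\infty$. The norm is $\|x\|_p$.

$(G_\tau)$, $\tau>0$. Here $Y_i=\eta_i+\sqrt\tau\,\eta_0$, with $\eta_0,\eta_1,\dots$ independent and standard normal. The norm is $\big(\sum x_i^2-\frac{\tau}{1+n\tau}(\sum x_i)^2\big)^{1/2}$.

$(U)$. Here $Y_i=U_i-U_0$, with $U_0,U_1,\dots$ independent and uniform on $(-\frac12,\frac12)$. The norm is $\|x\|_{\rm osc}$.

A *scale mixture* of $Y$ is a sequence distributed as $(SY_1,SY_2,\dots)$, where $S>0$ is independent of $Y$.

THEOREM 1. *If $\varepsilon$ is a scale mixture of one of the models, then $(\varepsilon_1,\dots,\varepsilon_n)$ is paired with the associated norm for every $n\ge2$. If $S$ has a positive density on $(0,\infty)$, the BAs and the MLEs coincide.*

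PROOF. In each model the density has the form $g(N(x))$, with $N$ the associated norm and $g$ nonincreasing. This is familiar in the first two cases. In the third, the density is the length of $\{u:|u|<\frac12,\ |x_i+u|<\frac12\text{ for all }i\}$, which is $(1-\|x\|_{\rm osc})_+$. The mixture has density $E[S^{-n}g(N(x)/S)]$. This is a nonincreasing function of $N(x)$, and it is strictly decreasing when $S$ has a positive density. □

REMARKS. Model $(U)$ describes rounded readings from which one rounded reference reading has been subtracted. In convex geometry, the unit ball of its norm is Schneider's higher order difference body of a segment [**12**].

Theorems 2 and 3 below are converses of Theorem 1. Apart from [**5**], the closest earlier results are theorems of de Finetti type in which the norm is prescribed. A sequence whose joint densities depend only on the $\ell^p$ norm is a scale mixture of $(E_p)$. See Schoenberg [**13**] for $p=2$, Berman [**1**] for finite $p$, Gnedin [**6**] for the maximum norm, and the survey [**11**]. In our problem the norm is unknown as well.

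EXAMPLE 1. Let $N$ be any norm on $\mathbf R^2$, and put $\|x\|^2=N(x_1,x_2)^2+\sum_{i>2}x_i^2$. The densities proportional to $e^{-\|x\|^2}$ on $\mathbf R^n$, $n\ge2$, are consistent, and each is paired with $\|\ \|$. Thus a pairing for the initial segments alone places no restriction on $N$. We shall require either that the errors be exchangeable, or that the pairing survive the loss of arbitrary observations.

Call a random vector *$N$-contoured* if it has a density $g(N(x))$ with $g$ nonincreasing. The level sets of the density then determine $N$ up to a constant factor. By decomposing the density into its level sets, one sees that a vector is $N$-contoured exactly when it is distributed as
$$TW,\qquad W\text{ uniform on the unit ball of }N,\quad T>0\text{ independent of }W.\tag{1}$$
The next lemma is essentially the description of orthogonally increasing functions by Gudder and Strawther [**7**]. We include a proof.

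LEMMA 1. *A random vector in $\mathbf R^n$, $n\ge2$, is paired with $N$ if and only if it is $N$-contoured.*

PROOF. Sufficiency is clear. Suppose that the pairing holds with density $f$. Taking $z=0$ gives $f\le f(0)$. Say that a functional $\ell$ supports $w\ne0$ if it has dual norm one and $\ell(w)=N(w)$. If also $\ell(y)=\ell(w)$, then $0$ is a BA to $w$ from the span of $w-y$, so $f(y)\le f(w)$.

Let $0<N(x)<N(y)$, and work in a plane containing $0,x,y$. Take points $u_0,\dots,u_m=u_0$ of norm one at equal angles $2\pi/m$, with $u_0=x/N(x)$. Take supporting functionals $\ell_0,\dots,\ell_m=\ell_0$ at these points. Then
$$0\le\delta_j:=1-\ell_j(u_{j+1})\le(\ell_{j+1}-\ell_j)(u_{j+1}-u_j).$$
The $\ell_j$ lie in cyclic order on the dual unit circle, which has finite length, and $u_{j+1}-u_j=O(1/m)$ uniformly. Hence $\sum\delta_j\to0$ as $m\to\infty$.

Put $x_0=x$ and $x_{j+1}=N(x_j)u_{j+1}/(1-\delta_j)$. Since $\ell_j$ is constant on $[x_j,x_{j+1}]$, we have $f\le f(x)$ on the polygonal path $x_0x_1\cdots x_m$. For large $m$ we also have $0<N<N(y)$ on this path.

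For $w$ on the path, the numbers $\ell(y)-N(w)$, with $\ell$ supporting $w$, form a compact interval. The set of $w$ for which this interval meets $[0,\infty)$ is closed, and so is the set for which it meets $(-\infty,0]$. These sets cover the path. Neither is empty, because the path crosses the rays through $y$ and $-y$. By connectedness one of the intervals contains $0$, and then $f(y)\le f(w)\le f(x)$.

It follows that $g(r)=\sup\{f(y):N(y)>r\}$ satisfies $g(N(x))\le f(x)\le g(N(x)-)$ for $x\ne0$. Thus $f=g\circ N$ off countably many spheres. □

We use some standard properties of log-concave distributions; see [**3**]. They are preserved by linear maps and weak limits. An even log-concave distribution is either carried by a proper subspace or has a bounded log-concave density, and all its moments are finite. We always choose the version of such a density which is continuous on the interior of its support and zero elsewhere. Products and marginals preserve this choice, and for a contoured density it makes $f=g\circ N$ hold everywhere.

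LEMMA 2. *Let $V$ have an even log-concave density, and let $S>0$ be independent of $V$. If $SV$ is $N$-contoured, then so is $V$.*

PROOF. Put $R=N(V)$ and $\Theta=V/R$. Let $\sigma$ be the distribution of $W/N(W)$, with $W$ as in (1). By polar coordinates, $\Theta$ has distribution $\sigma$ and is independent of $SR$. If $\phi$ is bounded and measurable with $\int\phi\,d\sigma=0$, then
$$E[S^{it}]\;E[R^{it}\phi(\Theta)]=0,\qquad t\in\mathbf R.$$
The first factor is nonzero near $t=0$. The second is analytic for $|\operatorname{Im}t|<1$, since $V$ has a bounded density and finite moments. It therefore vanishes identically. By uniqueness of Fourier transforms, $E[\phi(\Theta)\mid R]=0$.

Thus $\Theta$ is independent of $R$, and the density of $V$ is a function of $N$. This function is nonincreasing because the density is even and log-concave. □

LEMMA 3. *Suppose that $(\varepsilon_1,\dots,\varepsilon_n)$ is contoured by some norm for infinitely many $n$. Then $\varepsilon$ is a scale mixture of a sequence $Y$ such that every $Y_A$ has an even log-concave density, and $Y_A$ is $N$-contoured whenever $\varepsilon_A$ is. If $\varepsilon$ is exchangeable, then $Y$ may be taken exchangeable.*

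PROOF. For these $n$ use (1) to represent $(\varepsilon_1,\dots,\varepsilon_n)$ as $T_nW^n$, scaling the ball so that $W^n_1$ has variance one. An even log-concave density on $\mathbf R$ of variance one is bounded by an absolute constant, so the variables $\log|W_1^n|$ are tight. Hence so are $\log T_n=\log|\varepsilon_1|-\log|W_1^n|$ and, for each $i$, the variables $W_i^n=\varepsilon_i/T_n$.

Along a subsequence, $(T_n,W^n)$ converges in finite dimensional distributions to an independent pair $(S,Y)$ with $S>0$, and $SY$ is distributed as $\varepsilon$. Each $Y_A$ is even and log-concave. It is not carried by a proper subspace, since $\varepsilon_A$ has a density. Lemma 2 now applies. If $\varepsilon$ is exchangeable, the balls are invariant under permutations, so $Y$ is exchangeable. □

Kolesnikov and Zaev [**10**] proved that a uniformly log-concave exchangeable sequence has independent terms, and observed that log-concavity alone is not enough. We need the corresponding statement under log-concavity alone. It follows quickly from Klartag's Poincaré inequality [**9**, Theorem 1.2 and (1.4)]: if $X$ is log-concave in $\mathbf R^m$, $m\ge2$, with covariance $vI$, and $F$ is $L$-Lipschitz, then
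$$\operatorname{Var}F(X)\le\kappa vL^2\log m\tag{2}$$
for an absolute constant $\kappa$.

We also use the theorem of de Finetti and Ryll-Nardzewski [**8**, Chapter 1]. If all subsequences of an infinite random sequence in a Polish space have the same distribution, then its empirical distributions converge almost surely to a random measure $\mu$. Given $\mu$, the terms are independent with distribution $\mu$.

LEMMA 4. *If $Y$ is exchangeable and every $Y_A$ has an even log-concave density, then $Y_i=C+\eta_i$ with $C,\eta_1,\eta_2,\dots$ independent. The $\eta_i$ have a common even log-concave density, and $C$ either is zero or has an even log-concave density.*

PROOF. The averages $\overline Y_n$ converge almost surely to the mean $C$ of $\mu$. The vector $(Y_i-\overline Y_n)_{i\le n}$ is log-concave. In the hyperplane $\sum x_i=0$ it has covariance $vI$, where $v=\frac12E(Y_1-Y_2)^2>0$.

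For a bounded Lipschitz function $\phi$, (2) shows that $n^{-1}\sum_{i\le n}\phi(Y_i-\overline Y_n)$ has variance $O(n^{-1}\log n)$. Its almost sure limit $\int\phi(t-C)\,\mu(dt)$ is therefore constant. Using a countable determining family of such $\phi$, we see that the translate of $\mu$ by $-C$ is nonrandom. This gives the independence.

Both $C$ and $\eta_1=Y_1-C$ are limits of linear combinations of the $Y_i$, so they are even and log-concave. Finally, $\operatorname{Var}\eta_1=v>0$. □

We can now treat exchangeable errors. No relation between the norms for different sample sizes is assumed.

THEOREM 2. *Let $\varepsilon$ be an infinite exchangeable sequence. Suppose that $(\varepsilon_1,\dots,\varepsilon_n)$ is paired with a norm $N_n$ for infinitely many $n$. Then $\varepsilon$ is a scale mixture of $(E_p)$, $(G_\tau)$ or $(U)$, and each of these $N_n$ is a multiple of the associated norm. If the finite dimensional distributions of $\varepsilon$ are log-concave, the scale may be taken constant.*

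PROOF. Apply Lemmas 1 and 3, taking $Y=\varepsilon$ in the log-concave case. It suffices to show that $Y$ is a constant multiple of a model. Throughout, $n$ ranges over the given infinite set.

Write $Y_i=C+\eta_i$ as in Lemma 4. Let $\rho$ be the density of $\eta_1$, positive exactly on $(-a,a)$, and let $\omega$ be the distribution of $C$. If $C=0$, put $b=0$. Otherwise let $h$ be the density of $C$, positive exactly on $(-b,b)$. The density
$$f_n(x)=\int\prod_{i=1}^n\rho(x_i-c)\,\omega(dc)\tag{3}$$
is a nonincreasing function of $N_n(x)$.

*Suppose first that $a<\infty$*, and fix $n\ge3$. The set where $f_n>0$ is
$$\{x:\max x_i-\min x_i<2a,\ \max|x_i|<a+b\}.$$
It is not all of $\mathbf R^n$, so it is a ball. Thus $b<\infty$, and we may take
$$N_n(x)=\max\Big\{\frac{\max x_i-\min x_i}{2a},\ \frac{\max|x_i|}{a+b}\Big\}.$$

For $0\le t<s<a$, the vectors $(s,-s,t,0,\dots,0)$ and $(s,-s,0,0,\dots,0)$ have the same norm, and so the same density. By (3), the ratio of their densities is an average of $\rho(t-c)/\rho(c)$ over $|c|<a-s$. Letting $s\uparrow a$ gives $\rho(t)=\rho(0)$. Hence $\rho$ is uniform, and if $b=0$ we have a multiple of $(E_\infty)$.

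Let $b>0$. For $0<s<1$ and $|m|\le sb$, both $(m+sa,m-sa,m,\dots,m)$ and $s(a+b)(1,\dots,1)$ have norm $s$. For $s$ near $1$, equality of their densities reads
$$P\big(|C-m|<(1-s)a\big)=P\big(C>b-(1-s)(a+b)\big).$$
Divide by $1-s$ and let $s\uparrow1$. The right side does not involve $m$, so $h$ is constant on $(-b,b)$. The same equation then gives $2a=a+b$. Thus $Y$ is a multiple of $(U)$.

*Suppose now that $a=\infty$.* Put $\rho_0=\rho/\rho(0)$, and write $\{\rho_0=1\}=[-d,d]$. As $m\to\infty$, the probability measures proportional to $\rho_0^m\,\omega$ converge weakly to a measure $\omega_\infty$. This is the unit mass at $0$ if $d=0$, and is $\omega$ conditioned on $[-d,d]$ if $d>0$. For fixed $k$, it follows that
$$R_{k,n}(t):=\frac{f_n(t(e_1+\dots+e_k))}{f_n(0)}\longrightarrow R_k(t):=\int\rho_0(t-c)^k\,\omega_\infty(dc).$$
These functions are nonincreasing on $[0,\infty)$. The limit is positive and continuous, with $R_k(0)=1$ and $R_k(\infty)=0$. The convergence is therefore uniform.

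Since $f_n$ is contoured, $R_{k,n}(t)=R_{1,n}(\lambda_{k,n}t)$ for some $\lambda_{k,n}>0$. The properties of the limits prevent $\lambda_{k,n}$ from accumulating at $0$ or $\infty$. Hence there are $\lambda_k\in(0,\infty)$ with
$$R_k(t)=R_1(\lambda_kt),\qquad t\ge0.\tag{4}$$

If $d>0$, then $R_k(d)\ge\omega_\infty([0,d])\ge\frac12$, so the $\lambda_k$ are bounded. By (4), $R_k(3d)$ is then bounded away from zero. But $R_k(3d)\le\rho_0(2d)^k\to0$. Hence $d=0$.

Now $M=-\log\rho_0$ is an increasing bijection of $[0,\infty)$, and (4) says that $kM(t)=M(\lambda_kt)$. We conclude as in Bohnenblust [**2**]. The sequence $\lambda_k$ is strictly increasing and $\lambda_{jk}=\lambda_j\lambda_k$, so $\lambda_k=k^{1/p}$ for some $p>0$. Then $M((j/k)^{1/p})=(j/k)M(1)$, and by continuity $M(t)=M(1)t^p$. Convexity gives $p\ge1$. If $C=0$, we have a multiple of $(E_p)$.

It remains to treat this $\rho$ with $b>0$. Here $\rho'$ is bounded and continuous off $0$, and $\rho''$ is a finite signed measure whose only possible atom is at $0$. The density $h$ is bounded and continuous off $\pm b$. The first and the mixed second distributional derivatives of (3) are obtained by replacing one or two factors $\rho$ by $\rho'$, while
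$$\partial_i^2f_n(x)=\int h(x_i-u)\prod_{j\ne i}\rho(x_j-x_i+u)\,\rho''(du).$$
By dominated convergence, all these derivatives are continuous for $\max|x_i|<b$. Since $f_n$ is even, there is a quadratic form $Q$ with
$$f_n(tx)=f_n(0)-t^2Q(x)+o(t^2).$$
Vectors of equal norm must have equal values of $Q$, so $Q$ is a multiple of $N_n^2$.

To see that $Q\ne0$, choose continuity points $0<\alpha<\beta$ of $h$ with $h(\alpha)>h(\beta)$. Let $m>0$ be the minimum of $|(\rho^n)'|$ on $[\alpha,\beta]$. For $t\downarrow0$,
$$-\frac{d}{dt}f_n(t,\dots,t)=\int_0^\infty|(\rho^n)'(c)|\,\big(h(c-t)-h(c+t)\big)\,dc\ge2m\big(h(\alpha)-h(\beta)\big)t+o(t),$$
because the integrand is nonnegative. Thus $Q\ne0$, and $N_n$ is a Euclidean norm.

Consequently $(Y_1,\dots,Y_n)$ is a linear image of a rotation invariant vector, and linear combinations of its coordinates with equal variances have equal distributions. Take $n\ge4$. The variables $\xi=Y_1-Y_2$ and $\xi'=Y_3-Y_4$ are independent, and $\xi$, $\xi'$ and $(\xi+\xi')/\sqrt2$ have the same distribution. Iteration and the central limit theorem show that $\xi$ is normal. Every linear combination of the $Y_i$ is then normal, and $Y$ is a multiple of $(G_\tau)$. □

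Exchangeability cannot simply be dropped from Theorem 2, even if a pairing is required for every finite set of observations.

EXAMPLE 2. Let $\varepsilon$ be any centered normal sequence with nonsingular covariance matrices $\Sigma_A$. Each $\varepsilon_A$ with $|A|\ge2$ is paired with the norm $(x^{T}\Sigma_A^{-1}x)^{1/2}$. In general, however, these norms are not the restrictions of one norm on $\Phi_0$.

If one norm on $\Phi_0$ is required, as it is in [**5**], then no symmetry of the errors or of the norm need be assumed.

THEOREM 3. *Let $\|\ \|$ be a norm on $\Phi_0$, and let $\varepsilon$ be any infinite sequence of real random variables. Then $\varepsilon_A$ is paired with the restriction of $\|\ \|$ to $\mathbf R^A$, for every finite $A$ with $|A|\ge2$, if and only if there are nonzero constants $a_i$ for which one of the following holds.*

(i) *For some $1\le p\le\infty$, $\|x\|=\|(a_ix_i)\|_p$ and $(a_i\varepsilon_i)$ is a scale mixture of $(E_p)$.*

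(ii) *$\|x\|=\|(a_ix_i)\|_{\rm osc}$ and $(a_i\varepsilon_i)$ is a scale mixture of $(U)$.*

PROOF. Sufficiency follows from Theorem 1, since the models are exchangeable. For necessity, rescale the coordinates so that $\|e_i\|=1$. Let $Y$ be given by Lemmas 1 and 3, and let $f_A$ be the density of $Y_A$. We shall adjoin to $Y$ an exchangeable sequence of further errors, identify it by Theorem 2, and use it to determine $Y$.

*Step 1. Replacing a coordinate by zero does not increase the norm.* Let $|A|\ge2$ and $j\notin A$. Represent $Y_{A\cup\{j\}}$ as $TW$, with $W$ uniform on the unit ball $B$ of $\mathbf R^{A\cup\{j\}}$. Since $TW_A$ is $\|\ \|$-contoured, so is $W_A$, by Lemma 2. The projection of $B$ on $\mathbf R^A$ is therefore $\{\|x\|\le\lambda\}$ for some $\lambda\ge1$.

Suppose that $\lambda>1$. For $x\in\mathbf R^A$ with $\|x\|=1$, the chord $\{t:x+te_j\in B\}$ then has positive length, and its endpoints depend continuously on $x$. One endpoint is $0$, because $x$ is on the boundary of $B$ and in the interior of the projection. The midpoint of the chord is thus a continuous, odd, nowhere vanishing real function on the unit sphere of $\mathbf R^A$. That sphere is connected, so this is impossible.

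Hence $\lambda=1$. As $A$ can always be enlarged, the claim follows. In particular,
$$\|x\|_\infty\le\|x\|\le\|x\|_1.\tag{5}$$

*Step 2. An exchangeable extension.* A uniform point of a planar body lying between the $\ell^1$ and $\ell^\infty$ unit balls has coordinates with second moments between $1/12$ and $1$. Applying (1) and (5) to $(Y_1,Y_j)$ gives $EY_j^2\le12EY_1^2$ for all $j$.

We now follow the spreading model construction of Brunel and Sucheston [**4**], for norms and distributions at once. Fix a free ultrafilter on the positive integers. For finite $A$, $x\in\mathbf R^A$ and $z\in\mathbf R^k$, take iterated limits along it to define
$$\widetilde N(x,z)=\lim_{j_1}\cdots\lim_{j_k}\Big\|x+\sum_{i=1}^kz_ie_{j_i}\Big\|,$$
$$\operatorname{law}(Y_A,Z_1,\dots,Z_k)=\lim_{j_1}\cdots\lim_{j_k}\operatorname{law}(Y_A,Y_{j_1},\dots,Y_{j_k}).$$
The limits exist by compactness, in view of (5) and the moment bound. The norm $\widetilde N$ inherits the conclusions of Step 1, and $\widetilde N(x,0)=\|x\|$.

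Deleting any one $Z_i$ gives the distribution defined with $k-1$ in place of $k$. Hence these distributions define a pair of sequences $(Y,Z)$, whose distribution is unchanged when $Z$ is replaced by a subsequence. Apply the theorem of de Finetti and Ryll-Nardzewski to the sequence of pairs $(Y,Z_i)$. If $\mu$ is the limiting empirical distribution of $Z$, it shows that
$$\text{given }(Y,\mu),\text{ the }Z_i\text{ are independent with distribution }\mu.\tag{6}$$

Evenness and log-concavity pass to the limit. So does the representation (1), if $T=0$ is allowed. Indeed, the norm of $W$ has a fixed distribution with no atom at $0$, so the factors $T$ are tight. If $1\in A$, then $T>0$ almost surely, because $Y_1\ne0$. All the finite marginals of $(Y,Z)$ therefore have densities, and so $T>0$ in every case. Thus $(Y_A,Z_1,\dots,Z_k)$ is $\widetilde N$-contoured whenever $|A|+k\ge2$, including when $A$ is empty.

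By Theorem 2, $Z$ is a constant multiple of a model. Its norm on $\mathbf R^2$ is the restriction of its norm on $\mathbf R^3$. This excludes $(G_\tau)$, since $\tau/(1+2\tau)\ne\tau/(1+3\tau)$. After multiplying $Y$ and $Z$ by a constant, we may assume that $Z$ is exactly $(E_p)$ or $(U)$. Correspondingly, $\widetilde N(0,z)$ is $\|z\|_p$ or $\|z\|_{\rm osc}$.

One observation serves in both cases. Suppose that $f_A(x)=c_A\phi(\|x\|)$ for every nonempty $A$, with a single function $\phi$ satisfying $\phi(0)=1$. The identity $f_A(0)=\int f_{A\cup\{j\}}(te_j)\,dt$ then gives
$$c_A=c^{|A|},\qquad\text{where } c^{-1}=\int\phi(|t|)\,dt.\tag{7}$$

*Step 3. The case $(E_p)$.* Let $\phi(r)=e^{-r^p}$, or let $\phi$ be the indicator of $[0,1)$ if $p=\infty$. Here $\mu$ is nonrandom, so $Z$ is independent of $Y$ by (6). Hence $f_A(x)\phi(|t|)$ is a function of $\widetilde N(x,t)$. Comparing the points $(x,0)$ and $(0,\|x\|)$, and using (7), we get
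$$f_A(x)=c^{|A|}\phi(\|x\|).$$

For finite $p$, polar coordinates give $E\|Y_A\|^p=|A|/p$. Therefore, with $1/\infty=0$,
$$E\log f_A(Y_A)=|A|\Big(\log c-\frac1p\Big)=\sum_{i\in A}E\log f_{\{i\}}(Y_i).$$
The relative entropy of $f_A$ with respect to the product of its marginals is thus zero, and the $Y_i$ are independent. So $Y$ is the model $(E_p)$. Moreover $\phi(\|x\|)=\prod\phi(|x_i|)$, which gives $\|x\|=\|x\|_p$. This is (i).

*Step 4. The case $(U)$.* Now $\mu$ is uniform on $(C-\frac12,C+\frac12)$, where $C$ is uniform on $(-\frac12,\frac12)$. Fix a nonempty $A$, and let $F=g\circ\widetilde N$ be the density of $(Y_A,Z_1,Z_2)$. By Step 1, an $\widetilde N$-ball projects onto the ball of the same radius in the $z$-plane. Hence $g$ is positive exactly on $[0,1)$.

Define measures $\nu_x=f_A(x)\,P(C\in\cdot\mid Y_A=x)$. For $-\frac12<\alpha<\beta<\frac12$, put $z(\alpha,\beta)=(\alpha+\frac12,\beta-\frac12)$. This vector has oscillation norm $1-(\beta-\alpha)$. Both its coordinates lie in $(C-\frac12,C+\frac12)$ exactly when $\alpha<C<\beta$. By (6),
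$$F(x,z(\alpha,\beta))=\nu_x((\alpha,\beta))\quad\text{for almost all }(x,\alpha,\beta).$$
Consequently, for almost all $x$ and $\alpha<\beta<\gamma$,
$$F(x,z(\alpha,\gamma))=F(x,z(\alpha,\beta))+F(x,z(\beta,\gamma)).$$

At $x=0$ all three arguments have norm less than one, so the identity holds there by continuity. It says that $g(1-l-l')=g(1-l)+g(1-l')$ for $l,l'>0$ with $l+l'<1$. Thus $g(r)=c_A(1-r)_+$ for some $c_A>0$. In particular $F$ is continuous. Approximating intervals from inside, we find that for almost every $x$ and all $\alpha<\beta$,
$$\nu_x((\alpha,\beta))=c_A\big(1-\widetilde N(x,z(\alpha,\beta))\big)_+.\tag{8}$$
Letting $\alpha\downarrow-\frac12$ and $\beta\uparrow\frac12$ gives $f_A(x)=c_A(1-\|x\|)_+$. By (7), $c_A=1$. The right side of (8) is then $1$-Lipschitz in $\beta$, and it follows that
$$(Y_A,C)\text{ has a density bounded by }1.\tag{9}$$

Take $A=\{j\}$, and let $q$ be this density. It is even and log-concave, because $C$ is the limit of the averages of the $Z_i$. We claim that $q$ is constant on the open convex set $D=\{q>0\}$.

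On an open rectangle $O\times I\subset D$, equation (8) and continuity show that
$$\int_\alpha^\beta q(x,t)\,dt=1-\widetilde N(x,z(\alpha,\beta)),$$
a concave function of $(x,\alpha,\beta)$. Concavity in $\beta$ makes $q(x,\cdot)$ nonincreasing on $I$, and concavity in $\alpha$ makes it nondecreasing. So $q(x,t)=d(x)$ on the rectangle, and $d(x)(\beta-\alpha)$ is concave. Apply midpoint concavity to $(x,\alpha,\beta)$ and $(x',\alpha,\beta')$, and let $\beta'\downarrow\alpha$. This gives
$$d\big(\tfrac12(x+x')\big)\ge d(x)\qquad\text{for all }x,x'\in O.$$
Of any two points near the center of $O$, either can play the role of $x$ and the other that of the midpoint. Hence $d$ is constant near the center. Thus $q$ is locally constant on $D$, which proves the claim.

The constant is at most $1$ by (9). It is at least $1$ because $\int_{-1/2}^{1/2}q(0,t)\,dt=f_{\{j\}}(0)=1$. Since $C$ has density $1$, each section $\{x:(x,t)\in D\}$ with $|t|<\frac12$ has length one. Its upper endpoint is concave in $t$ and its lower endpoint is convex, so both are affine. By symmetry,
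$$D=\{(x,t):|t|<\tfrac12,\ |x-s_jt|<\tfrac12\}$$
for some $s_j$. As $f_{\{j\}}$ is positive exactly on $(-1,1)$, we have $s_j=\pm1$.

Finally put $V_j=s_jY_j-C$. For every finite $A$, the vector $(V_A,C)$ lies in the centered cube of side one. By (9) its density is at most one, so it is uniform on that cube. Hence $(s_jY_j)=(V_j+C)$ is the model $(U)$. Comparing its density with $f_A(x)=(1-\|x\|)_+$ gives $\|x\|=\|(s_jx_j)\|_{\rm osc}$. This is (ii). □

REMARKS. By the law of large numbers, the scale $S$, and in case (ii) the variable $U_0$, are tail functions of the errors. If the errors are independent, the zero-one law therefore excludes (ii) and makes $S$ constant. This recovers [**5**, Theorem 3] without its assumptions on the density, with uniform errors and unequal scales now included.

The proofs of Theorems 2 and 3 use infinitely many errors. We do not know whether the same list of norms is forced in Theorem 3 by a fixed finite number $n\ge3$ of errors.

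EXAMPLE 3. Independent Cauchy errors are paired with no norm on $\Phi_0$ [**5**, Example 1]. Suppose only that each $\varepsilon_i$ has the standard Cauchy density $\rho$. The $|a_i|$ in Theorem 3 must then be equal. Case (ii) cannot occur, because a scale mixture of triangular densities is convex on $(0,\infty)$ and $\rho$ is not.

For finite $p$, Bernstein's theorem shows that $\rho$ is a scale mixture of the density in $(E_p)$ exactly when $(1+t^{2/p})^{-1}$ is completely monotone on $(0,\infty)$. This is so for $p\ge2$, whereas for $p<2$ the function is not even convex. The value $p=\infty$ is possible by (1). Hence the norms which can be paired, as in Theorem 3, with suitably dependent standard Cauchy errors are precisely the multiples of the $\ell^p$ norms with $2\le p\le\infty$.

Up to rescaling of the coordinates, then, dependence adds exactly one norm to those which maximum likelihood justifies on all finite sets of observations at once. It is the oscillation norm, and it belongs, up to a common random scale, to uniform errors measured from a reference point subject to the same uniform error.
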